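# Sublinear Step Complexity of Masked Diffusion Models: the observable sets the exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

For general data, known guarantees on bounded observables require about $d$ network evaluations of a masked diffusion model to generate $d$ tokens. In total variation this is unavoidable. We prove that weaker integral probability metrics (IPMs) are polynomially cheaper. Our sampler follows one unmasking trajectory. Given a uniformly accurate denoiser, it applies to every distribution whose conditional probabilities are at least $\exp(-d^{o(1)})$. With $d^{1-1/k+o(1)}$ evaluations, it reproduces the law of every average of $k$-token features with bounded overlap. For bigram statistics this is $d^{1/2+o(1)}$ evaluations. With $Nd^{o(1)}$ evaluations, where $N\ge\sqrt d$, its reverse Kullback–Leibler (KL) divergence is $O(d/N)$. At the denoiser accuracy we assume, lower bounds against arbitrary algorithms match both results up to $d^{o(1)}$.

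The main tool is a pinning lemma that holds along the sampler's own path, even when that path is nearly singular with respect to the true reverse process. We combine it with a randomized hierarchy of step sizes and a weak error bound that needs no mixing assumption.

## 1 Introduction

Masked diffusion models can reveal many tokens per network evaluation. Tokens revealed together are drawn independently, so this speed has a statistical cost.

Kan et al. (2026) proposed to measure error on observables. Using adjoint equations, they bound every IPM and obtain a step complexity of order $d\log(dC_\Psi/\epsilon)$. The metric enters only through the constant $C_\Psi$, so their guarantee charges essentially the same for bigram frequencies as for total variation (TV). They name sharper step complexity in IPMs as an open direction.

For TV, linearly many evaluations are necessary (Chen, Cong and Li, 2025). With $N\ll d$ evaluations, the general guarantee is the forward bound $\mathrm{KL}(p\|q)\lesssim d\log S/N$, where $p$ is the data law, $q$ is the output law and $S$ is the vocabulary size (Li and Cai, 2025). This controls no bounded observable: the law $e^{-K}p+(1-e^{-K})\mu$ has forward divergence at most $K$ for every $\mu$. The difficulty is that a fast sampler soon reaches contexts that are very unlikely under $p$, about which estimates averaged under $p$ say nothing. We analyze the sampler on those contexts directly.

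**Table 1: Guarantees for masked diffusion under arbitrary dependence between tokens.**

| Reference | Evaluations | Guarantee | Key conditions |
|---|---|---|---|
| This work, Thms 1, 4 | $d^{1-1/k+o(1)}$ | $k$-local IPM is $o(1)$ | Assumptions 1, 2 |
| This work, Thms 1, 4 | $Nd^{o(1)}$, $N\ge\sqrt d$ | reverse KL $\lesssim d/N$ | Assumptions 1, 2 |
| Kan et al. (2026) | $\tilde O(d)$ | any IPM | small loss, bounded relative error |
| Li and Cai (2025) | $N$ | forward KL $\lesssim d\log S/N$ | small loss |
| Anari et al. (2025) | $\tilde O(d)$, in $\tilde O(\sqrt d)$ rounds | exact sample | exact denoiser |

Our contributions are the following.

- **Sublinear sampling of all local observables.** The sampler need not know the observable or which positions it couples.
- **The optimal reverse-KL trade-off for $N\ge\sqrt d$.** This bounds generative perplexity. It also gives Wasserstein accuracy for data with sub-Gaussian concentration.
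- **Matching lower bounds.** Under the same assumptions, TV still costs $\Omega(d)$ evaluations.

They rest on three techniques.

- **Exchangeability limits drift.** Sampling errors cannot shift the denoiser's predictions far in a predictable direction.
- **Random checks give a pinning lemma on the sampler's path.** Large changes of the predictions have bounded total size.
- **A randomized hierarchy of thresholds** converts many small changes into a large one, which bounds the number of steps.

## 2 Problem Formulation

**Notation.** Let $X\sim p$ on $[S]^d$, with $d\ge3$. A *context* is an element $x\in([S]\cup\{\text{MASK}\})^d$. We write
$$h(\mu,\nu)=\sum_v\big(\sqrt{\mu(v)}-\sqrt{\nu(v)}\big)^2 .$$
Then $\sqrt h$ is a metric, $h\le\mathrm{KL}$ and $h\le2\,\mathrm{TV}$. The symbol $\lesssim$ hides absolute constants.

**Denoiser.** We collect the conditional marginals into one distribution on $[d]\times[S]$:
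$$m(x)(i,a)=\tfrac1d\,p(X^i=a\mid x).$$
Under the masked rate, the score is an explicit multiple of these conditionals (Ou et al., 2025). One *evaluation* returns an estimate $\tilde m(x)$. Like $m(x)$, it has a uniform position marginal and copies the revealed tokens.

**Exact Reveal Process.** Draw positions $i_1,i_2,\dots$ uniformly *with replacement*, and put $V_n=(i_n,X^{i_n})$. The law $P$ of this sequence is exchangeable. Let $x_n$ be the context after $n$ reveals, and set $m_n=m(x_n)$ and $\tilde m_n=\tilde m(x_n)$. Under $P$, the process $m_n$ is a martingale, and $m_n$ is the conditional law of $V_{n+1}$. Its entries solve the adjoint equation of the exact process for single-token observables. For times $s\le t$, write
$$h(s,t)=h(m_s,m_t),\qquad I(s,t)=\mathrm{KL}(m_t\|m_s).$$

**Approximate Reveal Process.** A *random-order sampler* draws $V_{n+1}$ from a law $\nu_n$ that depends on the past and on auxiliary coins. Each $\nu_n$ has a uniform position marginal and copies the revealed tokens. The output $Y\sim q$ is the completed sequence. Define the losses
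$$\ell_n=\mathrm{KL}(\nu_n\|m_n),\qquad \Lambda_n=\mathbb E\sum_{j<n}\ell_j .$$
Expectations are under the sampler unless stated otherwise. By the chain rule, the law of $(V_1,\dots,V_n)$ has divergence at most $\Lambda_n$ from its law under $P$. In particular, $\mathrm{KL}(q\|p)\le\Lambda_\infty$.

**Local IPM.** An observable is *$(k,D)$-local* if
$$\psi(y)=\frac1d\sum_{W\in\mathcal W}\psi_W(y^W),\qquad 0\le\psi_W\le1,$$
where each set $W\subseteq[d]$ has between $1$ and $k$ elements and each position lies in at most $D$ sets. Define
$$\gamma_{k,D}(p,q)=\sup\big|\mathbb E\,g(\psi(X))-\mathbb E\,g(\psi(Y))\big|,$$
where the supremum is over all such $\psi$ and all $1$-Lipschitz $g:\mathbb R\to\mathbb R$.

This IPM compares the whole law of a motif frequency, a pooled convolutional feature, or the fraction of satisfied constraints in a sparse formula. The sets $W$ need not be contiguous. For $D=k$, it dominates the $k$-gram TV averaged over starting positions.

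## 3 Main Results

**Assumption 1 (Bounded Conditionals).** The law $p$ has full support and, for some $B\ge1$, $p(X^i=a\mid X^{\setminus i})\ge e^{-B}$ for all $i$ and $a$.

**Assumption 2 (Uniform Accuracy).** For every context $x$, $h(\tilde m(x),m(x))\le\eta$.

Assumption 1 allows arbitrary long-range dependence. Replacing each token by a uniform one with probability $d^{-2}$ changes any law by at most $1/d$ in TV, and the result satisfies the assumption with $B=\log(Sd^2)$. The error in Assumption 2 is averaged over positions.

### 3.1 Main Theorem

For a large absolute constant $c$, put
$$\Gamma=(2B\log d)^c\exp\Big(c\sqrt{\log d\cdot\log(2B\log d)}\Big).$$
Thus $\Gamma=d^{o(1)}$ whenever $B=d^{o(1)}$. All proofs are in the Appendix.

**Theorem 1 (Sublinear Step Complexity).** *Let $\sqrt d\le N\le d$, and let Assumptions 1 and 2 hold with $\eta\le1/(\Gamma N)$. There is a random-order sampler, with parameters depending only on $d,B,N$, that makes at most $\Gamma N$ evaluations in expectation. Its output law satisfies all of the following.*

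***Case 1 (Reverse KL):***
$$\mathrm{KL}(q\|p)\lesssim d/N .$$

***Case 2 (Local observables):*** *for all $k\ge2$ and $D\ge1$,*
$$\gamma_{k,D}(p,q)\le c_{k,D}\Big(\underbrace{\sqrt{d^{k-1}/N^k}}_{\text{parallelization error}}+\underbrace{\sqrt{B\eta N\log d}}_{\text{denoiser error}}\Big).$$

***Case 3 (Wasserstein):*** *if the Hamming–Wasserstein distance satisfies $W_1(\mu,p)^2\le\kappa d\,\mathrm{KL}(\mu\|p)$ for all $\mu$, then*
$$W_1(q,p)/d\lesssim\sqrt{\kappa/N}.$$

**Remark (Consequences).**

1. The denoiser error in Case 2 is at most $\sqrt{B\log d/\Gamma}=o(1)$. For fixed $k,D$ and $B=d^{o(1)}$, the choice $N=d^{1-1/k}\log d$ gives $\gamma_{k,D}\to0$ with $d^{1-1/k+o(1)}$ evaluations.
2. Case 1 says that the log generative perplexity $-\frac1d\mathbb E\log p(Y)$ exceeds the sampler's entropy per token by only $O(1/N)$.
3. The hypothesis of Case 3 is equivalent to sub-Gaussian concentration of Lipschitz functions (Bobkov and Götze, 1999). It concerns $p$ alone. Nothing is assumed about concentration of its conditional laws or smoothness of the denoiser.

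**Remark (Scope).** Assumption 2 is stronger than a small average training loss, because it covers atypical contexts. The metric $\gamma_{k,D}$ averages over positions and does not control the worst single set of $k$ positions. The vocabulary enters only through $B\ge\log S$. The factor $\Gamma$ is large, so the speedup is asymptotic.

### 3.2 Weak Error Bound

Case 2 does not follow from Case 1, since a divergence of $d/N$ allows modes to be lost. It uses the times at which the loss is incurred. Put $w(n)=d\min(1,n/d)^k$.

**Lemma 2 (Weak Error Bound).** *Let $k\le\min(n_0,d)$. Put $n_j=2^jn_0$ for $0\le j\le J$, and $n_{J+1}=\infty$. For every full-support $p$ and every random-order sampler,*
$$\gamma_{k,D}(p,q)\le c_{k,D}\Bigg(\sqrt{\Lambda_{n_0}}+\sum_{j=0}^{J}\sqrt{\frac{1+\Lambda_{n_{j+1}}}{w(n_j)}}\Bigg).$$

The bound does not depend on $S$. Its idea is that the revealed tokens form a random survey of the final sequence, and contradicting a large survey costs a large divergence.

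### 3.3 Pinning Along the Sampler's Path

Under $P$, the expected information gains $\mathbb E I(s,t)$ add over consecutive intervals. This identity underlies the classical pinning lemma. It fails for a parallel sampler, whose errors can undo earlier changes of $m_n$. We recover a usable part of it by checking the denoiser at random times.

Put $L=\lceil\log d\rceil$ and $C=c_0B^3L^4$, where $c_0$ is a large absolute constant. After each reveal $n$, draw an independent uniform coin $U_n\in[0,1]$.

Consider a random-order sampler started at any context and run until a stopping time $\sigma\le d^3$. It is **$\Delta$-lazy** if stopping times cut $[0,\sigma]$ into *steps* $[s,t]$ with two properties.

- The reveals $V_{s+1},\dots,V_t$ use the stored prediction $\tilde m_s$. A position that is already revealed is copied.
- The step ends no later than the first $n>s$ with $U_n\le C/(n-s)$ and $h(\tilde m_s,\tilde m_n)\ge\Delta$.

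Such a sampler is also $\Delta'$-lazy for every $\Delta'\ge\Delta$.

**Lemma 3 (Pinning for Lazy Samplers).** *Let Assumptions 1 and 2 hold with $\eta\le\Delta/16$, and consider a $\Delta$-lazy sampler. For every partition $\Pi$ of $[0,\sigma]$ by stopping times that are step endpoints,*
$$\mathbb E\sum_{[s,t]\in\Pi}h(s,t)\,\mathbf 1\{h(s,t)\ge4C\Delta\}\ \lesssim\ \mathbb EI(0,\sigma)+C\Delta\ \le\ B+C\Delta .\tag{1}$$
*If $\sigma\le n$ and all steps have length at most $\tau\le n$, then*
$$\mathbb E\sum_{j<\sigma}\ell_j\ \lesssim\ B\Delta n+\frac{B\tau}{C}\,\mathbb EI(0,\sigma).\tag{2}$$

### 3.4 Lower Bounds on Step Complexity

The algorithms in the next theorem may query arbitrary contexts adaptively, remask, and perform unlimited computation.

**Theorem 4 (Lower Bounds).** *For $0<\eta\le1$, there are $S=O(d)$ and $B=O(\log(d/\eta))$ with the following property. Let $N\ge1$ be an integer. Suppose an algorithm makes at most $N$ expected evaluations on every instance satisfying Assumptions 1 and 2.*

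***Case 1.*** *If $N\le d/51$, then $\mathrm{KL}(q\|p)\gtrsim d/N$ on some instance, and $\mathrm{TV}(q,p)\ge1/5$ on some instance.*

***Case 2.*** *Let $k\ge2$ divide $d$, and let $\eta\ge4\log d/d$. If $N\le d\,\eta^{1/(k-1)}/750$, then $\gamma_{k,1}(p,q)\ge1/(5k)$ on some instance.*

Case 1 matches Theorem 1 for every inverse-polynomial accuracy that theorem permits. For $k$-local observables, Theorem 1 permits $\eta=d^{-1+1/k-o(1)}$. At this accuracy, Case 2 gives the matching bound $d^{1-1/k-o(1)}$. For much more accurate denoisers, Case 2 is weaker, and we do not claim that the exponent is optimal.

## 4 Conclusion

The step complexity of masked diffusion depends polynomially on the class of observables. Under one set of assumptions, TV needs linearly many evaluations, while $k$-local observables need $d^{1-1/k+o(1)}$. The reverse KL after $N\ge d^{1/2+o(1)}$ evaluations is $d^{1\pm o(1)}/N$ in the worst case. We leave open whether this trade-off persists below $\sqrt d$, whether $\Gamma$ can be made polylogarithmic, and what the exponents are for the uniform rate.

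# APPENDIX

## A Related Work

**Convergence Analysis.** Li and Cai (2025), Chen, Cong and Li (2025), Lavenant and Zanella (2025), Dmitriev et al. (2026) and Wainwright (2026) bound the forward KL through information measures of the data. These results give sublinear TV guarantees when the measures are small. Feng et al. (2025) show that the metric matters: for $n$-gram languages and a uniformly accurate denoiser, a constant number of steps gives small forward KL per token. Zhang et al. (2026) advocate the reverse KL and show that parallel decoding can make it arbitrarily large. We know of no published bound like Theorem 1 under arbitrary dependence.

**Borrowed Ideas.** The pinning lemma is due to Montanari (2008) and Raghavendra and Tan (2012). Anari, Gao and Rubinstein (2024) and Anari et al. (2025) combine it with product proposals that are verified at every prefix, and the scale $\sqrt d$ appears in the latter work. We check only a sparse random set of prefixes and never reject a token. The swapping identity in Lemma E.1 is classical symmetrization, as used for example by Catoni (2007). Our lower bounds build on the codes of unknown dimension of Chen, Cong and Li (2025); see also Chen and Wang (2026).

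## B The Sampler: Full Details

**Parameters.** Choose large absolute constants $c_1,c_2$, and then a larger constant $c_3$. Put
$$N_0=\lceil N\log d\rceil,\qquad R=\Big\lceil\sqrt{\log d/\log C}\Big\rceil,\qquad M=\lceil(2d)^{1/R}\rceil,$$
$$\Delta_r=\frac{(16C)^{-r}}{c_1BR^2N_0}\quad(0\le r\le R),\qquad \zeta=\frac{\Delta_R}{c_2RM},\qquad K_*=\big\lceil c_3BRMC(16C)^R\big\rceil .$$
Since $\log\big(M(16C)^R\big)\lesssim\sqrt{\log d\log C}+\log C$, the hypothesis $\eta\le1/(\Gamma N)$ implies $\eta\le\Delta_R/16$.

**Marks.** Consider a window of $b\le2d$ reveals, with local times $0,\dots,b$. Put $K_r=\min(b,K_*M^r)$, so that $K_R=b$. Time $0$ is an *$r$-mark* for every $r$. For $n\ge1$, let $s$ be the last $r$-mark before $n$.

- Time $n$ is an *$r$-alarm* if fewer than $K_r$ such alarms have already occurred, $U_n\le C/(n-s)$, and $h(\tilde m_s,\tilde m_n)\ge\Delta_r$.
- Time $n$ is an *$r$-mark* if it is an $r$-alarm, a multiple of $\lceil b/K_r\rceil$, or (for $r\ge1$) an $(r-1)$-mark.

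**Rounds.** A *level-$r$ round* reveals tokens using the prediction stored at the latest $r$-mark. It stops at time $b$ or at the $K_r$-th $r$-alarm, whichever comes first. It is *complete* if it reaches time $b$. All revealed tokens are kept in either case.

This round is $\Delta_r$-lazy and has $O(RK_r)$ steps. It needs evaluations only at $r$-marks and at times with $U_n\le C/(n-s)$. These times include the checks of all lower levels, whose last marks are no later than $s$. Each step has $O(CL)$ checks in expectation, so the round has expected cost $O(RCLK_r)$.

A *random round* picks level $r$ with probability $1/(ZK_r)$, where $Z=\sum_r1/K_r$. Its expected cost is $O(R^2CL/Z)$.

**Schedule.** Let $n_j=2^jN_0$, and let $J\ge0$ be minimal with $n_J\ge2d\log d$.

1. Perform the first $N_0$ reveals with one evaluation each.
2. In *phase* $j=0,\dots,J-1$, go from time $n_j$ to time $n_{j+1}$ by random rounds. The window length is $2^j$, or the number of reveals left in the phase if that is smaller.
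3. Continue with one evaluation per reveal until no mask remains.

Every window satisfies
$$b\le2d/N\le2N_0.\tag{3}$$
This is the only place where $N\ge\sqrt d$ is essential.

## C Proof Sketch

For adjacent intervals,
$$I(s,u)=I(s,t)+I(t,u)+\big\langle m_u-m_t,\log(m_t/m_s)\big\rangle .\tag{4}$$
Under $P$, the last term has mean zero. Under a sampler, its mean is governed by the drift of $m_n$, which exchangeability bounds by a harmonically weighted loss. Checks at rate $C/(n-s)$ make this loss small compared with any large change of $m_n$. This gives Lemma 3.

That lemma does not limit the number of changes of size about $\Delta$, because the sampler's own errors can undo them. A sampler with a smaller threshold cannot undo them. On a window satisfying (3), all levels are close in TV to the exact process, unless one of them already gains substantial information. So if one level raises many alarms and the next level completes the window, the finer level sees those alarms and retains their information. Each round therefore advances, on average, either in time or in information, and both are limited.

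## D Proof of Main Theorems

### D.1 Proof of Theorem 1

Write $\bar h$ for the distance $h$ between the values of $m$ at the start and end of a round.

**Claim.** *From any context, for any window satisfying (3), at least one of the following holds.*

*(a) The level-$0$ round is complete with probability at least $1/4$.*

*(b) For some $r$, the level-$r$ round has $\mathbb E\big[\bar h\,\mathbf 1\{\bar h\ge4C\Delta_0\}\big]\gtrsim\zeta K_r/B$.*

*Proof.* If $b\le K_*$, then $K_0=b$ and (a) holds. Assume $b>K_*$, so that every $K_r\ge K_*$. Let $G_r$ be the value of $\mathbb EI(0,\sigma)$ for the level-$r$ round.

Suppose first that $G_r\ge\zeta K_r$ for some $r$. By (7) below, $\mathbb E\bar h\ge\zeta K_r/(B+2)$. Since $\zeta K_*\ge(c_3/c_2)BC\Delta_0$, this lower bound is at least $8C\Delta_0$. Values of $\bar h$ below $4C\Delta_0$ account for at most half of it, so (b) holds.

Now suppose that $G_r<\zeta K_r$ for all $r$. Steps at level $r$ have length at most $2b/K_r$. By (2) and (3), the expected loss of the round is
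$$\lesssim B\Delta_rb+\frac{Bb}{CK_r}G_r\lesssim B\Delta_0b\lesssim\frac1{c_1R^2}.$$
Run the exact process $P$ on the whole window, with the same rules for coins, marks and alarms. By the chain rule and Pinsker's inequality, the level-$r$ round is within TV distance $1/(4R)$ of this process stopped by the level-$r$ rule. This comparison includes the coins.

Let $A_r$ be the event that $K_r$ $r$-alarms occur strictly before time $b$. The level-$r$ round is complete exactly when $A_r$ fails. If $P(A_0)\le1/2$, then (a) follows.

Suppose instead that $P(A_0)>1/2$. The event $A_R$ is empty because $K_R=b$. Hence $P(A_r\setminus A_{r+1})\ge1/(2R)$ for some $r<R$. This event is determined by the path stopped at level $r+1$. It therefore has probability at least $1/(4R)$ in the level-$(r+1)$ round.

Partition that round at its $r$-marks, which are step endpoints. Each $r$-alarm closes an interval with
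$$h(s,t)\ge\big(\sqrt{\Delta_r}-2\sqrt\eta\big)^2\ge\Delta_r/4=4C\Delta_{r+1}.$$
Apply (1) with $\Delta=\Delta_{r+1}$, and use $K_{r+1}\le MK_r$:
$$\frac{K_r\Delta_r}{16R}\lesssim G_{r+1}+C\Delta_{r+1}\le\frac{K_r\Delta_r}{c_2R}+\Delta_r .$$
Since $K_r\ge c_3R$, this is false for large $c_2$ and $c_3$. The claim follows. ∎

**Number of evaluations.** Give each round the reward
$$K_*\mathbf 1\{\text{complete}\}+\frac B\zeta\,\bar h\,\mathbf 1\{\bar h\ge4C\Delta_0\}.$$
By the claim and $K_0\le K_*$, a random round has conditional expected reward $\gtrsim1/Z$. Its conditional expected cost is thus at most $O(R^2CL)$ times its conditional expected reward.

A phase contains at most $N_0+1$ complete rounds. The whole phase is $\Delta_0$-lazy and has fewer than $2d\log d$ reveals, so (1) applies to its partition into rounds. Its expected cost is therefore
$$\lesssim R^2CL\Big(K_*N_0+\frac B\zeta(B+C\Delta_0)\Big)\le N\,(2BL)^{O(1)}M(16C)^R .$$
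There are $O(L)$ phases, and the first stage costs $N_0$.

At time $n_J$, the expected number of masks is at most $de^{-2\log d}=1/d$. Each remaining mask waits $d$ reveals on average. The last stage therefore has at most one reveal in expectation. The total expected cost is at most $\Gamma N$.

**Cases 1 and 3.** By (7), a reveal with a fresh evaluation has loss at most $(B+2)\eta$. Thus $\Lambda_{N_0}\lesssim B\eta N_0\lesssim1$, and the last stage has expected loss $O(1)$. By (2) with $\tau=2^j$, phase $j$ has expected loss
$$\lesssim B\Delta_0n_j+B^22^j/C\lesssim2^j .$$
Consequently,
$$\Lambda_{n_j}\lesssim2^j\quad(j\le J),\qquad\Lambda_\infty\lesssim2^J\lesssim d/N .\tag{5}$$
This proves Case 1. Case 3 follows by substitution.

**Case 2.** We may assume $k\le\min(N_0,d)$. Otherwise $d\le k^2$, and the bound is trivial because $\gamma_{k,D}\le D$. Insert (5) into Lemma 2. The first term is $O(\sqrt{B\eta N\log d})$.

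The terms with $n_j\le d$ are $O\big(2^{-j(k-1)/2}\sqrt{d^{k-1}/N_0^k}\big)$, and they sum geometrically. The terms with $n_j>d$ sum to $O(\sqrt{2^J/d})=O(N^{-1/2})$. Finally, $N^{-1/2}\le\sqrt{d^{k-1}/N^k}$ because $N\le d$. ∎

### D.2 Proof of Lemma 2

Let $a_W(n)$ be the probability that every position of $W$ is drawn in the first $n$ reveals. Define
$$\hat\psi_n=\frac1d\sum_W\frac{\psi_W(x_n^W)\,\mathbf 1\{W\text{ is revealed by time }n\}}{a_W(n)},$$
and let $\hat\psi_\infty$ be the value of $\psi$ on the completed sequence. Split the first $\min(n,d)$ draws into $k$ groups, and require each position of $W$ to be hit by its own group. This shows that
$$d\,a_W(n)\ge w':=(4k)^{-k}w(n)\qquad(n\ge k).$$

Work under $P$ and condition on $X$. Then $\hat\psi_n$ has mean $\psi(X)$. Greedy coloring splits $\mathcal W$ into at most $kD$ classes of disjoint sets. Within a class, the summands of $\hat\psi_n$ lie in $[0,1/w']$, and their variances sum to at most $1/w'$.

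These summands are increasing functions of disjoint sets of multinomial counts, so they are negatively associated (Dubhashi and Ranjan, 1998). In particular, the moment generating function of their sum is at most the product of the individual ones. Use $e^z\le1+z+z^2$ for $|z|\le1$ within each class, and Hölder's inequality across classes. For some $c'=c'(k,D)$, we obtain
$$\log\mathbb E_P\,e^{\lambda(\hat\psi_n-\hat\psi_\infty)}\le c'\lambda^2/w(n)\qquad\text{for }|\lambda|\le w(n)/c'.\tag{6}$$

By Cauchy–Schwarz, $\xi_j=\hat\psi_{n_{j+1}}-\hat\psi_{n_j}$ satisfies the same bound with $n=n_j$ and a larger $c'$. It depends only on the first $n_{j+1}$ reveals. The entropy inequality $\mathbb E_\mu F\le\mathrm{KL}(\mu\|P)+\log\mathbb E_Pe^F$ gives
$$\mathbb E|\xi_j|\le\frac{1+\Lambda_{n_{j+1}}}\lambda+\frac{c'\lambda}{w(n_j)} .$$
We may assume $1+\Lambda_{n_{j+1}}\le w(n_j)$ for all $j$, since otherwise the lemma is trivial. The choice $\lambda=\sqrt{(1+\Lambda_{n_{j+1}})w(n_j)}/c'$ is then admissible. It bounds $\mathbb E|\xi_j|$ by a multiple of the $j$-th term of the lemma.

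Since $0\le\psi\le D$, we may take $g$ constant on each side of $[0,D]$. Then
$$|\mathbb Eg(\hat\psi_\infty)-\mathbb E_Pg(\hat\psi_\infty)|\le\sum_j\mathbb E|\xi_j|+D\sqrt{\Lambda_{n_0}/2}+\mathbb E_P|\hat\psi_{n_0}-\hat\psi_\infty| .$$
The middle term comes from Pinsker's inequality for the first $n_0$ reveals. By (6), the last term is $O_{k,D}(w(n_0)^{-1/2})$. ∎

### D.3 Proof of Lemma 3

We use Lemmas E.2 and E.3 below. Put $\Theta=C\Delta$. Let $G_\Pi$ be the left side of (1), and let $G_{\rm step}$ be its value for the partition into steps.

Merge the intervals of $\Pi$ into *blocks*. Close a block at the first point of $\Pi$ where the distance $h$ from the block's start is at least $\Theta$, or at $\sigma$. Let $\mathcal V$ be the expected sum of $h$ over the blocks. The expected number of blocks is at most $1+\mathcal V/\Theta$.

Consider an interval of $\Pi$ with $h(s,t)\ge4\Theta$. By the triangle inequality for $\sqrt h$, it closes its block, and that block has $h\ge h(s,t)/4$. Hence $G_\Pi\le4\mathcal V$.

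Within a block, the largest value of $h$ over a step is at most $4\Theta$ plus the sum of the values that are at least $4\Theta$. By (10), the expected sum of $\mathcal H$ over the blocks is therefore
$$\lesssim\frac{BL}C\,(\Theta+\mathcal V+G_{\rm step}).$$
Lemma E.2, the inequality $h\le I$, and the choice $C=c_0B^3L^4$ give
$$\mathcal V\le2\,\mathbb EI(0,\sigma)+O(1/c_0)\,(\Theta+\mathcal V+G_{\rm step}).$$

First take $\Pi$ to be the partition into steps. Then $G_{\rm step}\le4\mathcal V$, so for large $c_0$ we get $G_{\rm step}\lesssim\mathbb EI(0,\sigma)+\Theta$. Inserting this into the same inequality proves the first bound of (1) for every $\Pi$. The second holds because $I\le B$, as shown in Appendix E.

For (2), apply (9). Steps with $h<4\Theta$ contribute $O(B\Delta n)$. The others contribute $O(B\Delta n+B\tau G_{\rm step}/C)$. Now use the bound on $G_{\rm step}$ and $\tau\le n$. ∎

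### D.4 Proof of Theorem 4

Let $\mathbb F$ be a finite field with $200d\le|\mathbb F|\le400d$, and use the vocabulary $\mathbb F\times\{0,1\}$. Put $\delta=\eta/(2d|\mathbb F|)$ and $B=\log(S/\delta)$.

**A random block.** On a block of $n$ positions, with $50N<n\le d$, define a random law $\pi$ as follows.

- Choose $\tau$ uniformly from $\{1,\dots,50N\}$.
- The field components are uniform on a uniformly random translate of a Reed–Solomon code of dimension $\tau$. Thus any $\tau$ of them are independent and uniform, and they determine the rest.
- The bits are independent of the field components. Their law $\beta$ is chosen independently, and its mean is the uniform law.

Let $\pi_\delta$ be obtained from $\pi$ by replacing each token independently, with probability $\delta$, by a uniform token. Let $u$ be the uniform law. The block has law $(u+\pi_\delta)/2$. This is the noised version of $(u+\pi)/2$, so it satisfies Assumption 1.

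Call a context *informative* if the uniform prediction on its masked positions has error above $\eta$, averaged over the block. The denoiser answers exactly on informative contexts and uniformly on the others. Assumption 2 then holds.

Fix a context $x$ with $t$ revealed tokens in the block, and put $\rho(x)=\pi_\delta(x)/u(x)$. Condition on a value $\tau<t$. Then $\pi(x)=0$ except with probability at most $1/|\mathbb F|$. Also $\mathbb E\pi=u$, so the nonnegative quantity $\rho(x)-(1-\delta)^t\pi(x)/u(x)$ has mean at most $d\delta$. Markov's inequality gives
$$\Pr\big(\rho(x)>\eta/2\big)\le2/|\mathbb F|\le1/(100d).$$
If $\rho(x)\le\eta/2$, the conditional law given $x$ is within $\eta/2$ of uniform in TV, so $x$ is not informative. Since $\Pr(\tau=t)\le1/(50N)$, we obtain
$$\Pr(x\text{ is informative and }t\ge\tau)\le0.03/N .$$

**Case 1.** Use $\lfloor d/(51N)\rfloor$ independent blocks of length $51N$, with $\beta$ uniform. Leftover positions are uniform. A context with $t<\tau$ is never informative.

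Fix all blocks but one. Couple the algorithm with a reference run in which this block has law $u$ and the denoiser is uniform on it. The reference run is independent of the block's random parameters. It makes at most $0.03$ informative queries in expectation, so the two runs agree with probability at least $0.97$.

The reference output satisfies $\rho\le\eta/2$ on the block with probability at least $0.99$. The true output therefore does so with probability at least $0.96$. Under the block's own law, this event has probability at most $1/2+\eta/4\le3/4$.

On average over instances, each block thus has TV error at least $1/5$. By Pinsker's and Jensen's inequalities, its average reverse KL is at least $2/25$. Since $p$ is a product over blocks, $\mathrm{KL}(q\|p)$ is at least the sum of the block divergences. Both assertions follow.

**Case 2.** Use one block of length $d$. Partition it uniformly at random into $k$-sets, and give each set an independent uniform parity. Let $\beta$ be uniform on the bit strings with these parities.

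If $t<\tau$, a masked position has a uniform conditional law unless it is the only masked member of its set. An informative context therefore has at least $y=\lceil\eta d/2\rceil$ sets with $k-1$ revealed members. Since $t\le50N$, we have $(t/d)^{k-1}\le\eta/15$. The probability of having this many such sets is at most
$$\binom{d/k}{y}k^y(t/d)^{(k-1)y}\le(2e/15)^y\le e^{-y}\le d^{-2}.$$
The algorithm thus agrees with the reference run with probability at least $0.96$.

Let $\psi$ be the number of satisfied parities divided by $d$. It is $(k,1)$-local. On average over instances, $\mathbb E_q\psi\le0.54/k$. For every instance, $\mathbb E_p\psi\ge(3/2-k\delta)/(2k)\ge0.74/k$. ∎

## E Proof of Auxiliary Lemmas

For $0\le z\le e^B$, we have the elementary inequalities
$$z\log z-z+1\le(B+2)(\sqrt z-1)^2,\qquad z\log^2z\le(B+2)^2(\sqrt z-1)^2 .$$
For the first, see Birgé and Massart (1998). The second follows from $v/(1-e^{-v})\le1+\max(v,0)$ with $v=\frac12\log z$. Hence $\mu\le e^B\nu$ implies
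$$\mathrm{KL}(\mu\|\nu)\le(B+2)\,h(\mu,\nu),\qquad\big\langle\mu,\log^2(\mu/\nu)\big\rangle\le(B+2)^2\,h(\mu,\nu).\tag{7}$$

By averaging Assumption 1, every conditional probability at a masked position lies in $[e^{-B},1]$. Thus $|\log(m_t/m_s)|\le B$ on the support of $m_t$ whenever $s\le t$. In particular, $I(s,t)\le B$.

Define the *harmonic loss* of an interval by
$$\mathcal H(s,t)=\sum_{s\le j<t}\frac{\ell_j}{j-s+1}.$$
It satisfies $\mathcal H(s,u)\le\mathcal H(s,t)+\mathcal H(t,u)$.

**Lemma E.1 (Drift).** *For any random-order sampler, started at any context, and any stopping time $\sigma\le d^3$,*
$$h(\mathbb Em_\sigma,m_0)\lesssim L\,\mathbb E\mathcal H(0,\sigma).$$

*Proof.* Modify the sampler to be exact after $\sigma$. Then $\ell_j=0$ for $j\ge\sigma$, and $\mu_n:=\mathbb Em_n$ equals $\mathbb Em_\sigma$ for $n\ge d^3$. Let $e_n$ be the average of the laws of $V_1,\dots,V_n$. We first show that
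$$h(e_n,\mu_{n'})\le4\Lambda_{n'}/n\qquad(1\le n\le n').\tag{8}$$

Run the sampler for $n'$ reveals, and then the exact process for $n$ more. The resulting law has divergence at most $\Lambda_{n'}$ from $P$, and each added reveal has law $\mu_{n'}$. For a function $f$, put $g_j=f(V_j)-f(V_{n'+j})$ for $j\le n$.

The law $P$ is invariant under swapping $V_j$ with $V_{n'+j}$. Averaging over all $2^n$ choices of swaps gives
$$\mathbb E_P\prod_{j\le n}\frac{e^{g_j}}{\cosh g_j}=1 .$$
Moreover, $\log\cosh g_j\le g_j^2/2\le f(V_j)^2+f(V_{n'+j})^2$. The entropy inequality now yields
$$\langle e_n-\mu_{n'},f\rangle-\langle e_n+\mu_{n'},f^2\rangle\le\Lambda_{n'}/n .$$
Take $f=(e_n-\mu_{n'})/\big(2(e_n+\mu_{n'})\big)$, with $0/0=0$. The left side becomes $\frac14\sum(e_n-\mu_{n'})^2/(e_n+\mu_{n'})$, which is at least $\frac14h(e_n,\mu_{n'})$. This proves (8).

Apply (8) with $n'=n$ and $n'=2n$ to get $\sqrt{h(\mu_n,\mu_{2n})}\le4\sqrt{\Lambda_{2n}/n}$. Also $h(m_0,e_1)\le\Lambda_1$, so $\sqrt{h(m_0,\mu_1)}\le3\sqrt{\Lambda_1}$. Sum over the $O(L)$ dyadic values of $n$ up to $d^3$, and apply Cauchy–Schwarz:
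$$h(\mathbb Em_\sigma,m_0)\lesssim L\sum_{n\text{ dyadic}}\frac{\Lambda_{2n}}n\lesssim L\sum_j\frac{\mathbb E\ell_j}{j+1}.\qquad∎$$

**Lemma E.2 (Approximate Additivity of Information).** *Let Assumption 1 hold. For any random-order sampler, let stopping times cut $[0,\sigma]$ into blocks, where $\sigma\le d^3$. Then*
$$\mathbb E\sum_{\rm blocks}I(s,t)\le2\,\mathbb EI(0,\sigma)+O(B^2L^3)\,\mathbb E\sum_{\rm blocks}\mathcal H(s,t).$$

*Proof.* Consider stopping times $s\le t\le u$. Let $\mu$ be the conditional mean of $m_u$ given the history at time $t$, and put $f=\log(m_t/m_s)$. The measure $\mu$ is supported within the support of $m_t$, where $|f|\le B$. We have
$$|\mu-m_t|\le2\sqrt{m_t}\,\big|\sqrt\mu-\sqrt{m_t}\big|+\big(\sqrt\mu-\sqrt{m_t}\big)^2 .$$
By Cauchy–Schwarz and (7), for $0<\theta\le1$,
$$|\langle\mu-m_t,f\rangle|\le2(B+2)\sqrt{I(s,t)\,h(\mu,m_t)}+B\,h(\mu,m_t)\le\theta I(s,t)+O(B^2/\theta)\,h(\mu,m_t).$$
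Apply Lemma E.1 conditionally at time $t$, and insert the result into (4):
$$\mathbb EI(s,u)\ge(1-\theta)\,\mathbb E\big[I(s,t)+I(t,u)\big]-O(B^2L/\theta)\,\mathbb E\mathcal H(t,u).$$

Pad the partition with empty blocks so that it has exactly $2^a$ blocks, for a deterministic $a$ with $1\le a\lesssim L$. Merge adjacent pairs $a$ times, using $\theta=1/(2a)$. Merging never increases the sum of the harmonic losses, and $(1-\theta)^a\ge1/2$. Summing the $a$ error terms proves the lemma. ∎

**Lemma E.3 (Loss of a Lazy Sampler).** *Under the hypotheses of Lemma 3,*
$$\mathbb E\sum_{j<\sigma}\ell_j\lesssim B\,\mathbb E\sum_{\rm steps}(t-s)\Big(\Delta+\frac{h(s,t)}C\Big).\tag{9}$$
*If stopping times group the steps into nonempty blocks, then*
$$\mathbb E\sum_{\rm blocks}\mathcal H\lesssim BL\,\mathbb E\sum_{\rm blocks}\Big(\Delta+\frac1C\max_{\text{steps }[s,t]\text{ of the block}}h(s,t)\Big).\tag{10}$$

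*Proof.* Let $[s,t]$ be a step and let $s\le n<t$. Apply (7) at each position that is still masked at time $n$:
$$\ell_n\le(B+2)\,h(\tilde m_s,m_n)\lesssim B\big(\Delta+h(s,n)\,\mathbf 1\{h(s,n)\ge4\Delta\}\big).$$

Suppose the step has reached a time $n>s$ with $h(s,n)\ge4\Delta$. Then $h(\tilde m_s,\tilde m_n)\ge\Delta$, because $\eta\le\Delta/16$. Condition on everything before the coin $U_n$. The step ends at $n$ with probability at least $\min(1,C/(n-s))$. Hence
$$\Pr(\text{the step continues past }n)\le\frac{n-s}C\,\Pr(\text{the step ends at }n).$$

Let $\omega_n\ge0$ be weights for the step that are fixed at time $s$. Multiply the last inequality by $\omega_nh(s,n)$, and sum over times and steps:
$$\mathbb E\sum_{\rm steps}\sum_{s\le n<t}\omega_n\ell_n\lesssim B\,\mathbb E\sum_{\rm steps}\Big(\Delta\sum_{s\le n<t}\omega_n+\frac{\omega_t(t-s)}C\,h(s,t)\Big).$$

The choice $\omega_n=1$ gives (9). For (10), take $\omega_n=1/(n-s_0+1)$, where $s_0$ is the start of the block containing the step. Within one block, both $\sum_n\omega_n$ and $\sum_{\rm steps}\omega_t(t-s)$ are at most $1+\log d^3\lesssim L$. ∎
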